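# Learning One Ordered Tree Rule over Non-recursive Background Knowledge Captures Exactly the NL Learning Problems

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A primitive formal ordered tree system (pFOTS) is a logic programming system whose atoms contain ordered tree patterns. Uchida et al. showed that one unknown rule over a fixed background pFOTS program is learnable from one positive example and polynomially many membership queries, provided that the facts of the program identify its predicate symbols. They left other backgrounds open, in particular those with one fact per predicate symbol. We determine, up to polynomial equivalence, all learning problems that arise from non-recursive backgrounds. They are precisely the exact learning problems with polynomial-length instances and representations in which a representation can be recognized in polynomial time and evaluated in nondeterministic logarithmic space (NL). The equivalence holds for membership queries, with or without proper equivalence queries, and one fact per predicate symbol suffices. Some fixed non-recursive backgrounds require $2^{\Theta(n)}$ membership queries, others require $n^{\Theta(\log n)}$, and deciding whether polynomially many suffice is $\Sigma^0_2$-complete.

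## 1. Introduction

A formal graph system [2] describes a graph language by a logic program whose arguments are graph patterns. Uchida et al. [1] specialized it to ordered trees, which model data such as XML documents and parse trees, and called the result a primitive formal ordered tree system (pFOTS). They studied the following problem in Angluin's query learning model [3]. A pFOTS program $\Gamma$ is fixed as background knowledge, and the target language is defined by one unknown rule over $\Gamma$. The learner receives one positive example, with $n$ edges, and must find an equivalent rule by asking queries. We denote this problem by $\mathrm{LEARN}(\Gamma)$.

They proved that $O(n^2)$ membership queries suffice under the *predicate symbol identifiable (PSI) condition*. It requires, for each predicate symbol, two edge labels such that this symbol alone has facts for both. They noted that arbitrary programs call for a different method, and posed the case of one fact per predicate symbol as future work [1, Sects. 5 and 6]. Behind these questions is a general one: how does the difficulty of learning one rule depend on the background? We answer it for non-recursive backgrounds, in which every predicate symbol defines a finite set of trees.

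First, we show that a concatenation of fixed finite languages can simulate a finite transducer while revealing nothing else to the learner. This gives an explicit non-recursive background, with one fact per predicate symbol, that requires $2^n-1$ queries. The bound holds even if proper equivalence queries and subset queries are allowed (Theorem 1).

Second, we prove our main result. In an *NL learning problem*, instances and representations have polynomial length, representations are recognizable in polynomial time, and they can be evaluated in NL. Examples are decision trees, DNF formulas, Boolean formulas and nondeterministic automata, with given bounds on size and input length. For every such problem we construct a non-recursive $\Gamma$, with one fact per predicate symbol, such that $\mathrm{LEARN}(\Gamma)$ is polynomially *equivalent* to it (Theorem 2). Conversely, every non-recursive background yields an NL learning problem (Theorem 3). The equivalence preserves upper and lower bounds on both queries and time.

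Third, we derive consequences for non-recursive backgrounds. There is no dichotomy between polynomial and exponential query complexity. No decidable condition is necessary and sufficient for learnability with polynomially many membership queries. Under standard cryptographic assumptions, one fixed background is hard for every efficiently evaluable hypothesis class.

Finally, we show that the characterization needs non-recursiveness. For one recursive background, no algorithm succeeds with membership queries, however many it asks (Theorem 4).

On the positive side, Matsumoto and Shinohara [5] learned string patterns with a bounded number of occurrences of each variable from one positive example and membership queries. Caulfield and Seshia [8] showed that these resources reduce the learning of a Cartesian product to the learning of its factors. Theorem 1 shows that concatenation behaves very differently. Rules whose heads are paths are typed patterns, studied by Koshiba [6] and by Geilke and Zilles [7]. Shoudai et al. [9] studied distributional learning of graph languages generated by clause systems.

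On the negative side, the lower bound of Kato et al. [4] rests on the lack of a positive example, as explained in [1]. Pitt and Warmuth [10] classified prediction problems by the complexity of evaluation. Conditional hardness with membership queries was proved for nondeterministic automata by Angluin and Kharitonov [11], and for regular expressions by Attias et al. [12]. Our hard targets are only concatenations of finite sets from a fixed list. Moreover, we reproduce the complexity of each NL learning problem, whether it is easy or hard. In form, this resembles the theorems of Feder and Vardi [13] that certain logical classes contain an equivalent of every problem in NP.

Our proofs borrow two ideas from formal language theory. Absorbing unwanted factorizations with filler words comes from undecidability proofs for finite substitutions, due to Lisovik (see [14]), Karhumäki and Lisovik [15], and Kunc [16]. Detecting invalid computations by varying the speed of a transducer goes back to Ibarra [17].

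Section 2 fixes the definitions. Section 3 simulates transducers by background programs. Section 4 proves the characterization and its corollaries. Section 5 treats recursive backgrounds.

## 2. Preliminaries

### 2.1 Term Tree Patterns and Primitive Formal Ordered Tree Systems

Trees are rooted and ordered, with vertex labels from a finite alphabet $\Sigma$ and edge labels from a finite alphabet $\Lambda$. We write $|T|$ for the number of edges of $T$. A *term tree pattern* is a tree in which some edges are replaced by mutually distinct variables.

Let $S$ be a tree with at least one edge and a distinguished leaf. To *substitute* $S$ for a variable joining $y$ to its child $y'$, we delete the variable, identify the root of $S$ with $y$, and identify the distinguished leaf with $y'$. The vertices $y$ and $y'$ keep their labels. The children of the root of $S$ take the place of $y'$ among the children of $y$.

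**Definition 1** ([1]): A *primitive rule* has the form $p(t)\leftarrow p_1(x_1),\dots,p_l(x_l)$, where $t$ is a term tree pattern whose variables are $x_1,\dots,x_l$. Either $l=0$ and $t$ is a single edge, in which case the rule is a *fact*, or $l\ge1$ and $t$ has more than two vertices. A *pFOTS program* is a finite set of primitive rules that contains a fact for each of its predicate symbols. In each head of a program, two *pointer labels* mark the root and a distinguished leaf.

The languages $L(\Gamma,p)$ are the least sets such that, for each rule of $\Gamma$, substituting trees of $L(\Gamma,p_i)$ for the variables $x_i$ of $t$ gives a tree of $L(\Gamma,p)$. A *target rule* $\alpha$ is a primitive rule with a new head predicate symbol and with body predicate symbols from $\Gamma$. Its language is denoted by $L(\alpha)$. The alphabets are regarded as part of $\Gamma$.

We call $\Gamma$ *non-recursive* if its predicate symbols can be ordered so that, in every rule, those of the body precede that of the head. Then every $L(\Gamma,p)$ is finite.

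### 2.2 Query Learning Model

A *learning problem* specifies, for each input, the possible targets and the allowed hypotheses, each of which denotes a set. A *membership query* asks whether an element is in the target set. An *equivalence query* submits an allowed hypothesis, and returns `yes` or an element of its symmetric difference with the target. Thus equivalence queries are proper. A *learner* is a deterministic algorithm that always halts with a hypothesis denoting the target set.

In $\mathrm{LEARN}(\Gamma)$, the input is a tree $T_0$ and the target is a target rule $\alpha$ with $T_0\in L(\alpha)$. Every target rule is an allowed hypothesis.

**Definition 2:** We write $\mathcal A\le\mathcal B$ if there are a polynomial $\kappa$ and an algorithm that learns $\mathcal A$ using any learner for $\mathcal B$ as a subroutine, subject to the following conditions on inputs of size $n$.

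1. It runs at most $\kappa(n)$ copies of the subroutine, on inputs of size at most $\kappa(n)$.
2. It asks at most $\kappa(n)$ queries, plus $\kappa(n)$ for each query of a copy. It asks an equivalence query only if a copy does.
3. Its own running time is polynomial in $n$ and the total length of the queries and outputs of the copies.

The problems are *polynomially equivalent*, written $\mathcal A\equiv\mathcal B$, if $\mathcal A\le\mathcal B$ and $\mathcal B\le\mathcal A$.

These relations are transitive. Equivalence preserves learnability with polynomially many queries and learnability in polynomial time, both with and without equivalence queries.

### 2.3 NL Learning Problems

**Definition 3:** An *NL learning problem* consists of a polynomial $\ell$, a polynomial-time decidable relation $V$, and a language $E\in\mathrm{NL}$. Its input is a string $z\in\{0,1\}^n$. The targets and hypotheses are the strings $\pi\in\{0,1\}^{\ell(n)}$ with $V(z,\pi)$, and $\pi$ denotes
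$$C_{z,\pi}=\{x\in\{0,1\}^{\ell(n)}\mid (z,\pi,x)\in E\}.$$

When such a problem is given to an algorithm, $V$ and $E$ are given by machines with explicit resource bounds.

**Example 1:** Let $\pi$ be a padded code of a Boolean formula of size at most $|z|$ on $|z|$ variables, and let $E$ evaluate it on the first $|z|$ bits of $x$. Formulas can be evaluated in logarithmic space, so this is an NL learning problem.

## 3. Simulation of Transducers by Background pFOTS Programs Having One Fact per Predicate Symbol

A *transducer* $M$ has a finite state set $Q$, finite alphabets $I$ and $\Delta$, and transitions $(q,\iota,v,q')$ with $q,q'\in Q$, $\iota\in I$ and $v\in\Delta\cup\Delta^2\cup\Delta^3$. For $u\in I^+$, let $M(u)$ be the set of triples $(q,v,q')$ such that some path from $q$ to $q'$ has input $u$ and output $v$. In the learning problem $\mathrm{WORD}(M)$, the input is $1^k$, the targets and hypotheses are the words $u\in I^k$, and $u$ denotes $M(u)$.

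We reach the main result in three stages.

(1) Construct from $M$ a background $\Gamma_M$ with $\mathrm{LEARN}(\Gamma_M)\equiv\mathrm{WORD}(M)$.

(2) Construct from an NL learning problem $\mathcal C$ a transducer $M$ with $\mathrm{WORD}(M)\equiv\mathcal C$.

(3) Evaluate rules over any fixed non-recursive background in NL.

This section carries out (1).

### 3.1 Construction of the Background Program

Rename the states so that $Q=\{3,6,\dots,h-3\}$, where $h=3|Q|+3$. Put $D=4h$ and
$$\Lambda=\Delta\cup\{a_1,\dots,a_{h-1}\}\cup\{\#\},$$
where the added letters are new. The letters of $\Delta$ have *index* $0$, and $a_i$ has index $i$. A letter is *loose* if its index is $1$ modulo $3$. A word is *smooth* if it contains no $\#$ and the index increases by $1$ modulo $h$ from each letter to the next. A nonempty word is *open* if it is not smooth, or begins with a loose letter, or ends with a loose letter. Define
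$$P=\{\#\}\cup\{w\in\Lambda^*\mid 2\le|w|\le D,\ w\text{ is open}\}.$$

For $v=y_1\cdots y_l\in\Delta^+$, write $R=a_1\cdots a_{h-1}$ and
$$\langle q,v,q'\rangle=a_q\cdots a_{h-1}\;y_1Ry_2R\cdots Ry_l\;a_1\cdots a_{q'-1}.$$
This word is smooth, has length $lh-q+q'$, and determines the triple. Its first and last indices are $0$ and $2$ modulo $3$, respectively. A product $\langle q,v,q'\rangle\langle q'',v',q'''\rangle$ is smooth exactly when $q'=q''$, and then it equals $\langle q,vv',q'''\rangle$.

A *transition word* for $\iota$ is a word $\langle q,v,q'\rangle$ such that $(q,\iota,v,q')$ is a transition. Its length is between $6$ and $D-6$. Let $A_\iota$ consist of $P$ and the transition words for $\iota$.

**Lemma 1:** Let $s$ be a transition word and let $1\le|w|\le D$. If $sw$ is open, then $sw\in PP$. If $ws$ is open, then $ws\in PP$.

*Proof.* Let $sw$ be open. Its first letter is not loose, so it is not smooth or it ends with a loose letter. Hence the following holds.

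$(*)$ If $sw=XY$, and $X$ followed by the first letter of $Y$ is smooth, then $Y$ is open.

Write $w=w_1w_2\cdots$. We choose a factorization $sw=XY$ in three cases.

1. Suppose $|w|<D$. Let $X$ be $s$ without its last letter. Then $X$ ends with a loose letter, and $Y$ is open by $(*)$.
2. Suppose $|w|=D$ and $sw_1w_2w_3$ is smooth. Let $X=sw_1w_2$. Then $w_2$ is loose, and $Y$ is open by $(*)$.
3. Suppose $|w|=D$ and $sw_1w_2w_3$ is not smooth. If $w_4\cdots w_D$ is not smooth, let $j=4$. Otherwise choose $j\in\{4,5,6\}$ with $w_j$ loose. Then $Y=w_j\cdots w_D$ is open, and $X$ is not smooth.

In each case both lengths are between $2$ and $D$, so $X,Y\in P$. For $ws$, reverse all words and replace each index $i$ by $2-i$ modulo $h$. This preserves smoothness, looseness and the properties of $s$ that we used. □

**Lemma 2:** For every $u=\iota_1\cdots\iota_k\in I^+$,
$$A_{\iota_1}\cdots A_{\iota_k}=P^k\cup\{\langle q,v,q'\rangle\mid(q,v,q')\in M(u)\}.$$
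Moreover, no word of the form $\langle q,v,q'\rangle$ belongs to $P^k$.

*Proof.* The inclusion from right to left is immediate.

Let $s$ be a transition word and $w\in P$. If $sw$ is smooth, then $w$ is smooth and its first letter is not loose, so its last letter is loose. Thus $sw$ is always open, and symmetrically so is $ws$. By Lemma 1, a factor from $P$ and an adjacent transition word can be rewritten as two factors from $P$. Repeating this, we see that a factorization with at least one factor from $P$ yields a word of $P^k$.

Now let all $k$ factors be transition words. If the product of two adjacent factors is not smooth, Lemma 1 rewrites them as two factors from $P$, and the previous case applies. Otherwise adjacent states agree, and the transitions form a path with input $u$.

For the last claim, suppose that $\langle q,v,q'\rangle$ is a product of words of $P$. All factors are smooth. The first does not begin with a loose letter, so it ends with one. The next factor then begins with an index that is $2$ modulo $3$, so it also ends with a loose letter, and so on. But the last letter of $\langle q,v,q'\rangle$ is not loose, a contradiction. □

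We identify a word with the downward path that spells it on its edges. Such a path has the two pointer labels at its ends and a third label $o$ on all interior vertices.

**Definition 4:** The program $\Gamma_M$ has predicate symbols $p_\iota$ $(\iota\in I)$ and $g_\sigma$ $(\sigma\in\Lambda)$. Its facts are $p_\iota(\#)\leftarrow$ and $g_\sigma(\sigma)\leftarrow$. For each $\sigma w\in A_\iota$ with $\sigma\in\Lambda$ and $w$ nonempty, it has the rule $p_\iota(xw)\leftarrow g_\sigma(x)$.

This is a non-recursive pFOTS program with exactly one fact per predicate symbol. We have $L(\Gamma_M,p_\iota)=A_\iota$ and $L(\Gamma_M,g_\sigma)=\{\sigma\}$. For $u=\iota_1\cdots\iota_k$ with $k\ge2$, let $\alpha_u$ be the target rule
$$r(x_1\cdots x_k)\leftarrow p_{\iota_1}(x_1),\dots,p_{\iota_k}(x_k).$$
Lemma 2 describes $L(\alpha_u)$.

### 3.2 Learning with the Constructed Background Program

Target rules other than the rules $\alpha_u$ may branch and may contain ordinary edges. We show that they add no difficulty.

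**Lemma 3:** $\mathrm{LEARN}(\Gamma_M)\equiv\mathrm{WORD}(M)$.

*Proof.* We treat a variable with predicate symbol $g_\sigma$ as an edge $\sigma$, so "variable" refers to the symbols $p_\iota$. Note that $\sigma^D\in P$ for every $\sigma\in\Lambda$.

We first prove $\mathrm{WORD}(M)\le\mathrm{LEARN}(\Gamma_M)$. The case $k=1$ is solved by a fixed finite set of membership queries. For $k\ge2$ and target $u$, run the subroutine on the example $\#^k$, with $\alpha_u$ as its target. Membership in $P^k$ is decidable in polynomial time. By Lemma 2, each membership query is therefore answered with at most one query about $M(u)$.

Consider a hypothesis $\alpha$. If it generates $\#^k$, its head is a path of length at most $k$ with the prescribed vertex labels. If it also generates $\#^{Dk}$, this path consists of $k$ variables. Hence either one of these two words is a counterexample, or $\alpha=\alpha_{u'}$ for some $u'\in I^k$. In the latter case we submit $u'$ and translate the answer by Lemma 2. For the same reason, the final output is some $\alpha_{u'}$ with $M(u')=M(u)$.

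We prove $\mathrm{LEARN}(\Gamma_M)\le\mathrm{WORD}(M)$ in five steps.

*Decomposition Step.* Call a vertex *plain* if it is not the root, has label $o$, and has exactly one child. A *chain* is a maximal downward path whose interior vertices are plain. Substitution creates only plain vertices, and changes neither the label nor the number of children of an old vertex. Thus the trees of the target language are obtained from the head by choosing a word for each chain independently. The example $T_0$ shows how the chains are arranged. By keeping all other chains as in $T_0$, we can ask membership queries about the language of any one chain.

*Contraction Step.* This step follows [1]. Start from the word of the chain in $T_0$. As long as some factor of length between $2$ and $D$ can be replaced by $\#$ without leaving the language, replace it. Such a factor exists whenever some variable produces two or more letters. Since $\#$ is the only one-letter word of $A_\iota$, the final word $W$ is the chain with every variable replaced by $\#$.

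*Variable Detection Step.* For each $j$ with $W_j=\#$, query $W$ with $W_j$ replaced by $a_1a_1$. If position $j$ is a variable, the answer is `yes`, since $a_1a_1\in P$. Conversely, suppose the answer is `yes`. Then exactly one position of the chain produces two letters. If it is not $j$, then position $j$ produces the single letter $a_1$, which is impossible. So $j$ is a variable.

*Isolation Step.* We now know the chain in the form $w_0B_1w_1\cdots B_lw_l$. Each *block* $B_i$ is a maximal run of variables, of known length $k_i$. The words $w_i$ are known, and $w_1,\dots,w_{l-1}$ are nonempty. To ask whether $B_j$ generates a nonempty word $w$, put $w$ in its place and replace each other block $B_i$ by $\sigma_i^{Dk_i}$. For $i<j$, choose $\sigma_i$ different from the first letter of $w_i$. For $i>j$, choose it different from the last letter of $w_{i-1}$.

If $B_j$ generates $w$, the answer is `yes`. Conversely, consider any way of generating the queried word. Suppose that $i<j$ and that the part generated by $B_i$ starts where $\sigma_i^{Dk_i}$ starts, as it does for $i=1$. This part has length at most $Dk_i$ and is followed by a letter other than $\sigma_i$, so it is exactly $\sigma_i^{Dk_i}$. By induction this holds for all $i<j$, and symmetrically for all $i>j$. Hence $B_j$ generates $w$.

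*Block Learning Step.* Run one copy of the subroutine for each block of each chain. Answer its membership queries by the Isolation Step and Lemma 2. If all copies halt, their outputs define a correct rule.

Otherwise, wait until every copy has halted or asked an equivalence query, and submit the rule assembled from their current words. If the answer is `yes`, output this rule. A counterexample has at most $D|T_0|$ edges, and the word on one of its chains is in exactly one of the two chain languages. Then some factor of this word is generated by exactly one of a target block and the corresponding hypothesis block. We find it by testing all factors against all blocks. By Lemma 2 it encodes a counterexample for the copy of that block. This copy has not halted, because halted copies are correct, and we resume it. This way of combining learners is as in [8].

If the resulting head has no variable and at least two edges, we write one edge $\sigma$ as a variable with predicate symbol $g_\sigma$, so that the rule is primitive. All steps meet the bounds of Definition 2. □

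A *subset query* submits any tree language, and returns `yes` or one of its elements outside the target.

**Theorem 1:** There is a non-recursive pFOTS program $\Gamma$, with eight edge labels and exactly one fact per predicate symbol, that has the following property. For every $n\ge2$, every learner for $\mathrm{LEARN}(\Gamma)$ using membership, equivalence and subset queries asks at least $2^n-1$ queries in the worst case on examples with $n$ edges.

*Proof.* Let $M$ have one state $q$, the alphabets $I=\Delta=\{0,1\}$, and the transitions $(q,0,0,q)$ and $(q,1,1,q)$. Let $\Gamma=\Gamma_M$. For $u\in\{0,1\}^n$, we have $L(\alpha_u)=P^n\cup\{\langle q,u,q\rangle\}$.

Give the example $\#^n$, and answer every query as if the target were $P^n$. No equivalence query receives `yes`, since a rule generating both $\#^n$ and $\#^{Dn}$ is some $\alpha_u$. A `yes` to a subset query is correct for every $u$. Every other answer states the membership of a single tree, and is wrong for at most one $u$. After fewer than $2^n-1$ queries, two inequivalent targets remain. □

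For any fixed non-recursive background, all trees of the target have $O(n)$ edges, so $2^{O(n)}$ membership queries suffice. Theorem 1 is thus optimal up to the constant in the exponent.

## 4. Characterization of Exact Learning with Non-recursive Background pFOTS Programs

### 4.1 Transducer for an NL Learning Problem

Fix an NL learning problem $\mathcal C=(\ell,V,E)$. For $|z|=n$, put $\nu=1+\max(\ell(n),n+1)$ and $\hat z=z1$. Define a Boolean function $F_{z,\pi}(x_1\cdots x_\nu)$ as follows.

- If $x_1=1$, its value is $1$ exactly when $x_2\cdots x_{\ell(n)+1}\in C_{z,\pi}$.
- If $x_1=0$, its value is $1$ exactly when $x_{i+1}=\hat z_i=1$ for some $i\le n+1$.

On longer strings it ignores the extra bits. Its value on the zero vector is $0$, and its values on the unit vectors with $x_1=0$ determine $z$.

This function is computable in NL. Taking the configuration graph of a machine with a step counter, we obtain from $(z,\pi)$, in polynomial time, an acyclic graph $G$ with a source and a sink. Some edges carry a condition $x_i=b$. We have $F_{z,\pi}(x)=1$ exactly when $x$ satisfies all conditions on some path from the source to the sink. Name the vertices $1,2,\dots$, and list the edges so that those entering a vertex precede those leaving it.

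Let $U$ be a deterministic polynomial-time Turing machine with one tape, whose cells are numbered $0,1,\dots$. It starts at cell $0$ and accepts exactly the words $z;\pi$ with $|\pi|=\ell(|z|)$ and $V(z,\pi)$. Some of its states are marked with one of the *signals* PICK, DROP, $\mathrm{TEST}_0$ and $\mathrm{TEST}_1$. The head does not move in these states. On an accepted input, $U$ computes $G$ and gives exactly the following signals, in order.

1. It gives DROP at the cell whose number is the source.
2. For each edge from $y$ to $y'$, it gives PICK at cell $y$, then $\mathrm{TEST}_b$ at cell $i$ if the edge has the condition $x_i=b$, and then DROP at cell $y'$.
3. It gives PICK at the cell whose number is the sink.

It then returns to cell $0$ and enters the accepting state, after which its configuration stays unchanged.

We may assume that the numbers of steps and cells used on an accepted input depend only on $n$. This is the usual oblivious simulation. The machine marks off polynomially many cells and simulates a fixed polynomial number of steps by sweeps of equal duration, giving each signal when the sweep passes the simulated head. We may also assume that it takes at least five steps and visits cell $\nu$.

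A *cell symbol* consists of a tape symbol, possibly a state, and possibly a *flag*. Let $I_0$ be the set of cell symbols. Write the first $H$ configurations of $U$ on $z;\pi$ as rows of $m$ cells, flag the first cell of each row, and concatenate the rows. If the computation fits in $m$ cells and the last row is accepting, we call this word *valid* and denote it by $[z,\pi]_{H,m}$. It exists exactly when $U$ accepts $z;\pi$, $H\ge H_0(n)$ and $m\ge m_0(n)$. The bounds $H_0(n)\ge5$ and $m_0(n)>\nu\ge2$ are polynomially bounded, computable in time polynomial in $n$, and independent of $\pi$.

Rows and columns are numbered from $0$. Cell $(j+1,i)$ is a fixed function $\varphi$ of the cells $(j,i-1)$, $(j,i)$ and $(j,i+1)$, with a border symbol for missing neighbors. A head that leaves the array disappears. No TEST occurs in the first two or last two rows, since two signals precede it and two follow it.

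Let $\Delta_0=\{*,\diamond,0,1\}$. For $x\in\{0,1\}^{m-1}$, the word $e_{H,m}(x)$ consists of $H$ rows of length $2m$. The first two and last two rows are $*\diamond^{2m-1}$. Every other row is
$$*\,\diamond\,x_{m-1}\,\diamond\,x_{m-2}\,\diamond\cdots x_1\,\diamond .$$
Counting from $0$, the bit $x_i$ is at position $2m-2i$ of its row.

**Lemma 4:** There is a transducer $N$ from $I_0$ to $\Delta_0$, with designated initial and final states, that has the following property. On $u\in I_0^k$ with $k\ge1$, the outputs of its paths from initial to final states are all words $v\in\Delta_0^*$ with $k\le|v|\le3k$, with exactly these exceptions: if $u=[z,\pi]_{H,m}$, the words $e_{H,m}(x)$ with $F_{z,\pi}(x)=0$ are missing.

*Proof.* We view $N$ as an acceptor of pairs $(u,v)$. Each step reads one cell of $u$ and one, two or three letters of $v$. This number is the *speed* of the step. The *lag* is the number of letters read minus twice the number of cells read. We let $N$ be the disjoint union of six components.

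$N_1$ uses only speeds $1$ and $2$ with at least one $1$, or only speeds $2$ and $3$ with at least one $3$. It accepts exactly when $k\le|v|\le3k$ and $|v|\ne2k$. From now on let $|v|=2k$. A run then reads exactly $v$ if and only if its final lag is $0$.

$N_2$ always uses speed $2$. It accepts unless all of the following regular conditions hold.

- The first cell is flagged, and the flags divide $u$ into at least five rows.
- The first row is an initial configuration, and the last row contains the accepting state.
- The letters read with a flagged cell are $*\diamond$. Those read with any other cell are $\diamond\diamond$ in the first two and last two rows, and $0\diamond$ or $1\diamond$ elsewhere.

Assume that these conditions hold.

$N_3$ uses speed $1$ on one whole row, speed $3$ on a proper prefix of another row, and speed $2$ elsewhere. It can finish with lag $0$ exactly when two rows have different lengths. Assume therefore that $u$ has $H$ rows of length $m$.

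$N_4$ uses speed $1$ on the first $i$ cells of some row $j$, speed $3$ on the first $i'$ cells of row $j+1$, and speed $2$ elsewhere, where $0\le i,i'<m$. It accepts if cell $(j+1,i')$ differs from the value of $\varphi$ on cell $(j,i)$ and its neighbors. Final lag $0$ forces $i=i'$, so $N_4$ accepts exactly when $u$ is not valid. Assume therefore that $u=[z,\pi]_{H,m}$. Then $v$ has the form $e_{H,m}(x)$, except that $x$ may vary from row to row.

$N_5$ chooses a flagged cell and remembers the first letter read in that step. From this step it keeps speed $2$ until it reaches the next flagged cell. It accepts if the first letter read there and the remembered letter are different bits. Its other speeds are arbitrary. The two letters are $2m$ positions apart, so $N_5$ does not accept $e_{H,m}(x)$.

Conversely, suppose that rows $j$ and $j+1$ of $v$ differ in $x_i$, where $2\le j\le H-4$. At least $3m$ steps precede cell $(j+1,0)$, so $N_5$ can reach it with lag $-2i$. It then compares these two bits. At least $2m$ steps remain from cell $(j+2,0)$ on, which suffices to restore lag $0$.

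Thus the pairs with $|v|=2k$ that none of $N_2,\dots,N_5$ accepts are exactly the pairs $([z,\pi]_{H,m},e_{H,m}(x))$. It remains to construct $N_6$ so that it accepts such a pair exactly when $F_{z,\pi}(x)=1$.

Call a step a *tick* if the first letter it reads is $*$. The first step is a tick. $N_6$ uses speed $2$, except that in a tick and the following step it may use speed $1$ twice or speed $3$ twice. It then reads one row of $v$ in $m$, $m+1$ or $m-1$ steps, respectively. So if a tick reads cell $(j,i)$, the next tick reads cell $(j+1,i)$, $(j+1,i+1)$ or $(j+1,i-1)$, as $N_6$ chooses. We regard the cells read at ticks as the successive positions of a token on the tape of $U$.

The token is either *riding* or *parked*, and it starts riding. A riding token moves as the head does, which $N_6$ can read from the cell symbol. A parked token stays in its column. A parked token whose cell shows PICK may start riding. A riding token whose cell shows DROP becomes parked.

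Suppose that a riding token sees $\mathrm{TEST}_b$ at cell $(j,i)$. The lag is then $-2i$, and the speed stays $2$. The step that reads the flagged cell $(j+1,0)$ comes before the next tick, and its first letter is $x_i$. $N_6$ aborts unless this letter is $b$.

$N_6$ accepts if the token is riding at the end. The token is then in column $0$, so the final lag is $0$. By the order of the signals, accepting runs correspond exactly to paths of $G$ from the source to the sink whose conditions $x$ satisfies. □

### 4.2 Learning Algorithm for the Constructed Transducer

A target of $\mathrm{WORD}(M)$ can be any word, and queries can name any states. We extend $N$ so that every target is easy to learn unless it encodes a target of $\mathcal C$.

Let $M$ have input alphabet $I=I_0\cup\{\vdash,\dashv\}$ and output alphabet $\Delta=\Delta_0\cup I_0$, both unions being disjoint. It consists of $N$, four new states $q_{\rm in},q_{\rm out},\rho,\rho'$, and the following transitions:

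- $(q_{\rm in},\vdash,\diamond,q)$, where $q=\rho$ or $q$ is initial in $N$;
- $(q,\dashv,\diamond,q_{\rm out})$, where $q=\rho'$ or $q$ is final in $N$;
- $(q,\iota,\diamond,q)$ and $(q,\iota,\iota,q)$, where $q\in\{\rho,\rho'\}$ and $\iota\in I_0$.

For $u'\in I_0^+$, the set $M(\vdash u'\dashv)$ consists of the triples $(q_{\rm in},\diamond v\diamond,q_{\rm out})$ such that $N$ accepts $(u',v)$. Put $\tau_{H,m}(x)=(q_{\rm in},\diamond\,e_{H,m}(x)\,\diamond,q_{\rm out})$. By Lemma 4,
$$\tau_{H,m}(x)\in M(\vdash[z,\pi]_{H,m}\dashv)\iff F_{z,\pi}(x)=1,\tag{1}$$
and the membership of every other triple depends only on $H$ and $m$.

**Procedure 1** CLASSIFY

*Input:* $k\ge3$ and membership queries about $M(u)$, where $u\in I^k$.

*Output:* A word $\tilde u\in I^k$ with $M(\tilde u)=M(u)$, or a triple $(z,H,m)$ such that $u={\vdash}[z,\pi]_{H,m}{\dashv}$ for some $\pi$.

1. Query $(\rho,\diamond^k,\rho)$, $(q_{\rm in},\diamond^k,\rho)$ and $(\rho',\diamond^k,q_{\rm out})$. If one is in $M(u)$, query every triple obtained from it by replacing one $\diamond$ with a letter of $I_0$. Read off $u$ and return it.
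2. If $(q_{\rm in},\diamond^k,q_{\rm out})\notin M(u)$, return $\dashv^k$.
3. Query $\tau_{H,m}(0^{m-1})$ for all $H\ge5$ and $m\ge3$ with $Hm=k-2$. If none is missing from $M(u)$, return $\vdash\iota^{k-2}\dashv$ for an unflagged $\iota\in I_0$.
4. For the pair $(H,m)$ that received `no`, query $\tau_{H,m}(x)$ for all unit vectors $x$ with $x_1=0$. Read off $z$ and return $(z,H,m)$.

**Lemma 5:** Procedure 1 is correct and runs in polynomial time. Moreover, $\mathrm{WORD}(M)\equiv\mathcal C$.

*Proof.* The three triples in line 1 belong to $M(u)$ exactly when $u$ lies in $I_0^k$, $\vdash I_0^{k-1}$ and $I_0^{k-1}\dashv$, respectively. The triple with $\iota$ at position $j$ then belongs to $M(u)$ exactly when the $j$th letter of $u$ is $\iota$.

After line 1, there are two possibilities. In the first, $\vdash$ occurs after the first position or $\dashv$ occurs before the last. Then $M(u)=\emptyset=M(\dashv^k)$, since no transition enters $q_{\rm in}$ or leaves $q_{\rm out}$. In the second, $u={\vdash}u'{\dashv}$ with $u'\in I_0^{k-2}$, and the triple in line 2 belongs to $M(u)$ by Lemma 4.

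All invalid words $u'$ of the same length give the same set $M(u)$, which contains every triple queried in line 3. If $u'$ is valid, then exactly one of these triples is missing, namely the one with the dimensions of $u'$. Line 4 is correct by (1). The time bound is clear.

To prove $\mathrm{WORD}(M)\le\mathcal C$, solve $k\le2$ by finitely many membership queries, and otherwise run Procedure 1. If it returns a word, we are done. If it returns $(z,H,m)$, run the subroutine on $z$. Translate a membership query $x$ into $\tau_{H,m}(1x0\cdots0)$. Translate a hypothesis $\pi'$ into $\vdash[z,\pi']_{H,m}\dashv$, which exists because $H_0$ and $m_0$ do not depend on $\pi'$. By (1), this word and the target differ exactly on the triples $\tau_{H,m}(1xy)$ with $x$ in the symmetric difference of $C_{z,\pi}$ and $C_{z,\pi'}$. So counterexamples translate back, and the final output is correct.

To prove $\mathcal C\le\mathrm{WORD}(M)$, let $z$ be the input and $\pi$ the target. Put $H=H_0(n)$, $m=m_0(n)$ and $k=Hm+2$. Run the subroutine on $1^k$, with $u={\vdash}[z,\pi]_{H,m}{\dashv}$ as its target. By (1), each membership query needs at most one query about $C_{z,\pi}$.

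Given a hypothesis $\tilde u$, take the queries that Procedure 1 asks about $u$ and evaluate them on $\tilde u$, in polynomial time. A disagreement gives a counterexample. If there is none, Procedure 1 also returns $(z,H,m)$ on $\tilde u$. Hence $\tilde u={\vdash}[z,\pi']_{H,m}{\dashv}$ for some allowed $\pi'$. We submit $\pi'$ and translate the answer by (1). The final output has this form too, and its $\pi'$ is correct. □

**Theorem 2:** From every NL learning problem $\mathcal C$, one can compute a non-recursive pFOTS program $\Gamma$ such that $\mathrm{LEARN}(\Gamma)\equiv\mathcal C$. The program has exactly one fact per predicate symbol, and all its heads are paths.

*Proof.* Take $\Gamma=\Gamma_M$ and combine Lemmas 3 and 5. Every construction above is effective. □

### 4.3 The Converse and Its Consequences

A direct matching algorithm for trees stacks $O(\log n)$ pointers. We reduce each stack entry to a constant number of bits.

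**Lemma 6:** For every fixed non-recursive pFOTS program $\Gamma$, the set $\{(\alpha,T)\mid T\in L(\alpha)\}$ is in NL.

*Proof.* Let $d\ge1$ bound the number of edges of the trees in the languages $L(\Gamma,p)$. We compare the root labels directly, and encode $T$ and the head of $\alpha$ as full binary trees. An edge or variable from $y$ to $y'$ becomes an inner node, which also records the label of $y'$. Its left child represents the first edge or variable out of $y'$, and its right child the next one out of $y$. A missing child is a leaf.

In this encoding, substitution replaces an inner node by a *piece*. A piece is a binary tree with between $1$ and $d$ inner nodes, two of whose leaves receive the two old subtrees. Each node has a set of possible pieces taken from a fixed finite collection. An ordinary edge has just one piece.

Let $w(\xi)$ be the number of leaves in the subtree at $\xi$. It is computable in logarithmic space. If the subtree at a pattern node $\xi$ generates the subtree at a node $\eta$ of $T$, then
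$$w(\xi)\le w(\eta)\le d\,w(\xi).\tag{2}$$

The algorithm keeps a pair $(\xi,\eta)$, starting at the roots. If $\xi$ is an inner node, it guesses a piece and checks that the piece occurs at $\eta$. This gives pairs $(\xi_1,\eta_1)$ and $(\xi_2,\eta_2)$. Here $\xi_1$ is the *light* child, that is, the one with smaller $w$, or the left one in case of a tie. The algorithm checks (2) for both pairs, postpones the second, and continues with the first. If $\xi$ is a leaf, it checks that $\eta$ is a leaf and resumes the most recently postponed pair, accepting if there is none.

This algorithm is correct. Passing to a light child at least halves $w$, so only logarithmically many pairs are postponed at any time. It remains to store each of them in $O(1)$ bits.

When $(\xi_2,\eta_2)$ is resumed, the current pair $(\xi^*,\eta^*)$ consists of leaves of the subtrees at $\xi_1$ and $\eta_1$. Count a node as its own ancestor. Then $\xi_1$ is the lowest ancestor of $\xi^*$ that is a light child. So $\xi_2$ and $\lambda=w(\xi_1)$ can be recomputed.

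Let $\zeta_1$ and $\zeta_2$ be the children of the lowest common ancestor of $\eta_1$ and $\eta_2$ that lie above $\eta_1$ and $\eta_2$, respectively. By (2),
$$w(\zeta_2)\ge w(\eta_2)\ge\lambda,\qquad w(\zeta_1)\le w(\eta_1)+d\le2d\lambda .$$
Consider the ancestors of $\eta^*$ whose sibling has at least $\lambda$ leaves. Their values of $w$ differ pairwise by at least $\lambda$, and $\zeta_1$ is one of them. Hence the integer $\lfloor w(\zeta_1)/\lambda\rfloor\le2d$ identifies $\zeta_1$. We store this integer and the path from $\zeta_2$ to $\eta_2$, which has length at most $d$. From these, $\eta_2$ is recovered in logarithmic space. □

**Theorem 3:** For every non-recursive pFOTS program $\Gamma$, the problem $\mathrm{LEARN}(\Gamma)$ is polynomially equivalent to an NL learning problem.

*Proof.* Let $d$ be as above. A rule that generates $T_0$ has at most $|T_0|$ edges and variables in total, and generates only trees with at most $d|T_0|$ edges. Let $z$ encode $T_0$. Let $\pi$ and $x$ be padded codes of a rule and a tree within these bounds. Let $V$ test that the rule generates $T_0$, and let $E$ test that it generates the tree. By Lemma 6, this is an NL learning problem.

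Apart from the encoding, $\mathrm{LEARN}(\Gamma)$ differs from it only in allowing two more kinds of query. A membership query about a larger tree is answered `no`. A hypothesis that does not generate $T_0$ is answered with $T_0$. □

Theorems 2 and 3 together give the characterization. To apply it, let $\gamma(n)\le n$ be computable in time polynomial in $n$. Define $\mathcal C_\gamma$ by $\ell(n)=n$ and $C_{z,\pi}=\{\pi\}$, where $V$ requires all bits of $\pi$ after the first $\gamma(n)$ to be $0$. On inputs of length $n$, exactly $2^{\gamma(n)}-1$ membership queries are needed in the worst case.

**Corollary 1:** There is a non-recursive pFOTS program, with one fact per predicate symbol, for which the optimal number of membership queries on examples with at most $n$ edges is $n^{\Theta(\log n)}$.

*Proof.* Apply Theorem 2 to $\mathcal C_\gamma$ with $\gamma(n)=\min(n,\lceil\log_2(n+1)\rceil^2)$. This growth rate is unchanged by polynomial factors and by polynomial changes of $n$. □

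**Corollary 2:** The set of non-recursive pFOTS programs $\Gamma$ such that $\mathrm{LEARN}(\Gamma)$ is solvable with polynomially many membership queries is $\Sigma^0_2$-complete. This remains true for programs with one fact per predicate symbol.

*Proof.* For each $n$ there are finitely many examples, targets and useful queries. So the optimal number of queries and an optimal strategy are computable. The existence of a polynomial bound is therefore a $\Sigma^0_2$ statement.

Deciding whether a given machine enumerates a finite set is $\Sigma^0_2$-complete [19]. Given a machine, put $\gamma(n)=n$ if it prints a new element at step $n$, and $\gamma(n)=0$ otherwise. Then $\mathcal C_\gamma$ is learnable with polynomially many membership queries exactly when the set is finite. Apply Theorem 2. □

Angluin and Kharitonov [11] proved that Boolean formulas have no polynomial-time, distribution-free prediction algorithm using random examples and membership queries. Their assumption is that at least one of inverting RSA, deciding quadratic residuosity and factoring Blum integers is intractable.

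**Corollary 3:** Under this assumption, there is a non-recursive pFOTS program, with one fact per predicate symbol, whose target rules have no such prediction algorithm, even when a positive example is supplied. Hence they are not exactly learnable in polynomial time from a positive example, membership queries and equivalence queries, with any polynomial-time evaluable hypotheses.

*Proof.* Apply the construction to Example 1. A formula $\pi$ corresponds to the rule $\alpha_u$ with $u={\vdash}[z,\pi]_{H,m}{\dashv}$, where $H=H_0(n)$ and $m=m_0(n)$. Map $x$ to the path encoding the triple $\tau_{H,m}(1x0\cdots0)$. This map is computable in polynomial time without knowing $\pi$, and it preserves labels by (1) and Lemma 2. The positive example $\#^{Hm+2}$ is known, and membership queries are simulated as in Lemmas 3 and 5. So a predictor for the rules gives a predictor for formulas. The last statement follows by replacing equivalence queries with random sampling [3]. □

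## 5. Discussion

Every NL learning problem can be solved by exhaustive membership queries. The next theorem therefore shows that Theorem 3 fails for recursive backgrounds.

**Theorem 4:** There is a recursive pFOTS program $\Gamma$ such that no algorithm solves $\mathrm{LEARN}(\Gamma)$ with membership queries.

*Proof.* Fix a Turing machine with input alphabet $\{0,1\}$ and an undecidable language. Let $K\subseteq\Delta^*$ be the set of its accepting computations, written with every second configuration reversed. The complement of $K$ is context-free [18]. A computation on $w$ begins with the word $q_0w;$, where $q_0$ is the initial state and the semicolon separates configurations.

We now allow the outputs of a transition to range over a context-free set of nonempty words, and we remove the upper bound $D$ from the definition of $P$. Case 1 in the proof of Lemma 1 always applies, so Lemma 2 remains true. Each $A_\iota$ is context-free. Take disjoint grammars in Chomsky normal form for these languages, and add the production $X\to\#$ for every nonterminal $X$. Every word derived with a new production contains $\#$, so it already lies in $P$. Read as rules on paths, these productions form a pFOTS program $\Gamma$ that defines the languages $A_\iota$.

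Our transducer has the input letters $0,1,B,B',Z$. All transitions on $B$ and $B'$ leave one state $q_{\rm in}$, and all transitions on $Z$ enter one state $q_{\rm out}$. On $BwZ$ it has two modes.

1. Each letter of $Bw$ outputs one letter, and $Z$ outputs a nonempty word. The finite control ensures that the output does not begin with $q_0w;$, and imposes no other restriction.
2. The letter $B$ outputs a nonempty word outside $K$, and every later letter outputs one arbitrary letter.

On $B'wZ$ it works as in mode 2, except that $B'$ may output any nonempty word.

Thus $B'wZ$ outputs all words of length at least $|w|+2$. Among these, $BwZ$ misses exactly the words that begin with $q_0w;$ and lie in $K\Delta^{|w|+1}$. Such words exist exactly when the machine accepts $w$. By Lemma 2, $\alpha_{BwZ}$ and $\alpha_{B'wZ}$ are equivalent exactly when it does not accept $w$.

Suppose that a learner exists. Run it on the common example $\#^{|w|+2}$, answering according to $\alpha_{B'wZ}$, whose language is decidable. If the two rules agree on all of the finitely many queries asked, the learner gives the same output for both, so they are equivalent. Otherwise they are not. This decides whether the machine accepts $w$, a contradiction. □

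The backgrounds in Theorems 1 and 2 generate only paths. Omitting the Decomposition Step from Lemma 3, we obtain the same two theorems for typed string patterns without repeated variables, over a fixed finite family of finite types.

## 6. Conclusions

We have shown that the problems of learning one rule over a non-recursive pFOTS background from one positive example are, up to polynomial equivalence, exactly the NL learning problems. The case of one fact per predicate symbol, left open in [1], already realizes all of them. It contains backgrounds of exponential and of intermediate query complexity, and no algorithm recognizes those that need only polynomially many membership queries.

Our backgrounds have several predicate symbols, so programs with a single predicate symbol and a single fact are not settled here. Theorem 2 does not assert equivalence for subset or superset queries. It also remains to characterize the problems that arise from recursive backgrounds when the size of the trees is bounded.
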